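# A Short Proof of the 2-Hidden-Layer Transformation of Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Kumar, Serra, and Ramalingam state that every ReLU network has a global linear approximation with 2 hidden layers, and they give formulas for the two widths. We give a short, self-contained proof that the shallow network exists. In fact, it equals the original network at every input, and its size is bounded in terms of the original architecture. Exact representation was first obtained in 2026 through the geometry of polytopes. Our proof needs only one product identity and Newton's forward difference formula.

The width formulas cannot be proved as stated, because they are false on the whole input space. We show this with a network that has 5 inputs and 3 hidden layers. We also show that the formulas hold on every bounded domain, with approximation defined through activation patterns.

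## 1 Introduction

Deep Neural Networks (DNNs) with Rectified Linear Units (ReLUs) are usually built with many layers, and it is natural to ask how many of them the computed function requires. We study the following question: given a network DNN₁, can a network DNN₂ with 2 hidden layers take its place? Let $f_1,f_2:\mathbb R^{n_0}\to\mathbb R^{m}$ be their functions. We use two notions from Kumar et al. [1].

**Definition 1 (Equivalence).** The networks are *equivalent* if $f_1=f_2$ on $\mathbb R^{n_0}$.

**Definition 2 (Linear Approximation).** Fix a norm and $\epsilon>0$. DNN₂ is a *linear approximation* of DNN₁ on $X\subseteq\mathbb R^{n_0}$ if $f_2(x)=f_1(x)$ for each $x\in X$ such that no unit of DNN₁ changes state in the $\epsilon$-ball around $x$. The approximation is *global* if $X=\mathbb R^{n_0}$.

The main theorem of [1], Theorem 2 there, concerns a network with hidden widths $n_1,\dots,n_L$ and $n_{L+1}=m$ outputs. It makes two assertions.

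**(E)** There is a global linear approximation with 2 hidden layers. It agrees with $f_1$ at the center of every $\epsilon$-ball on which $f_1$ is affine.

**(W)** Its widths can be taken to be

$$
n_1'=\sum_{l=1}^{L-1}2^{n_1+\dots+n_{l-1}}\,2n_l+2^{n_1+\dots+n_{L-1}}\,n_L,
\qquad
n_2'=2^{n_1+\dots+n_{L-1}}\,n_{L+1}.
\tag{1}
$$

Our main result is a short proof of (E) in its strongest form, which is equivalence (Theorem 1). It removes the units of DNN₁ one at a time and relies on no earlier result about networks or polytopes.

This proof does not give the widths (1), and no proof can: Theorem 3 shows that (W) is false on $\mathbb R^{n_0}$. Theorem 2 recovers those widths for Definition 2 on any bounded domain, which is the setting of the experiments in [1].

## 2 Related Work

The construction in [1] evaluates the network under each activation pattern and suppresses the wrong patterns with a large penalty. Villani and Schoots [2] use infinite penalties and 3 hidden layers. Jin [3] uses 2 hidden layers on a bounded mesh, away from the cell boundaries. Our Theorem 2 keeps the construction of [1] and supplies a direct choice of the penalty. On an unbounded domain that construction can fail for every finite penalty (Section 5).

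The global problem is tied to exact representation. By rescaling, (E) implies that $\max(0,x_1,\dots,x_n)$ is computed exactly with 2 hidden layers (Lemma 4). Arora et al. [4] showed that logarithmic depth suffices for every continuous piecewise linear function, and Hertrich et al. [5] conjectured that this bound is optimal. Bakaev et al. [6] disproved the conjecture.

In 2026, Brunck et al. [7] proved that 2 hidden layers always suffice, so the exact representation in Theorem 1 is their result. They give two proofs. One uses chain complexes of polytopes and the Jessen–Thorup theorem on scissors congruence. The other uses a signed count of walks, subdivisions of a simplex, and the valuation property of support functions. Zimmermann [8] gives a construction indexed by caterpillar trees, and [7] reports a related proof by Tallavarjula and Rastegar [9]. Our contribution is the proof. It uses no reduction to a simplex, no subdivisions, and no induction on the dimension.

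Two ideas in that proof have precedents. Polynomial dependence on a dilation factor is central to McMullen's polytope algebra [10], and our shift operators are modeled on its multiplication. Comparing two scaling laws for the same object is also the purpose of the doubling map in [7].

Our counterexample starts from the obstruction that prevents one hidden layer from computing a maximum of three numbers [11]. The removal of biases follows [5]. The butterfly graph, its encoding by rectangles, and the use of many simultaneous queries come from Pătraşcu's data structure lower bounds [12]. The count of binary vectors in a subspace is an observation of Odlyzko [13].

## 3 Notations and Preliminaries

Let $\sigma(t)=\max(0,t)$. A network computes $h^0=x$ and $h^l=\sigma(W^lh^{l-1}+b^l)$ for $l=1,\dots,L+1$, and its output is $h^{L+1}$. Thus the outputs are rectified, as in [1]. A unit is *active* if the argument of $\sigma$, its *pre-activation*, is positive. An *activation pattern* records which units are active. We write $\mathcal A_l$ for the set of patterns of layers $1,\dots,l$ that occur at some input, with $|\mathcal A_0|=1$.

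The *cells* of a finite arrangement of hyperplanes are the closures of the components of its complement. A function is *piecewise linear* (PWL) if it is continuous and is affine on each cell of some arrangement. Linear combinations and $\sigma$ preserve this property.

**Layers as linear spans.** For a vector space $\mathcal V$ of functions on $\mathbb R^{n_0}$, put

$$\Sigma(\mathcal V)=\operatorname{span}\{\sigma(v):v\in\mathcal V\}.$$

For $v,v'\in\mathcal V$, this space contains $v=\sigma(v)-\sigma(-v)$ and $\max(v,v')=v+\sigma(v'-v)$. Let $\mathcal U$ be the result of applying $\Sigma$ to the affine functions. Before the output is rectified, networks with one hidden layer compute exactly $\mathcal U$, and networks with 2 hidden layers compute exactly $\Sigma(\mathcal U)$.

## 4 Exact Global Transformation to a 2-Hidden-Layer Network

**Theorem 1.** *Every ReLU network is equivalent to a network with 2 hidden layers whose widths are bounded by a function of $n_1,\dots,n_{L+1}$. In particular, (E) holds, with one network serving for all norms and all $\epsilon$.*

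To remove a unit, we must write $\max(0,g,g')$ as a linear combination of maxima of two functions. Consider $T(\lambda,\mu)=\max(0,\lambda g,\mu g')$ modulo such combinations. A product identity shows that $T$ is a polynomial in the nonnegative integers $\lambda$ and $\mu$. It vanishes on both axes, so $T(s,s)$ is divisible by $s^2$. But $T(s,s)=s\,T(1,1)$, and therefore $T(1,1)$ vanishes. Appendix A contains the full proof.

## 5 Linear Approximation with Prescribed Widths

### 5.1 Bounded Domains and Activation Patterns

On a bounded domain we obtain the widths (1), as well as the smaller widths of [1, Theorem 3].

**Theorem 2.** *For every ReLU network, bounded set $X$, norm, and $\epsilon>0$, there is a linear approximation on $X$ with 2 hidden layers of widths*

$$
n_1'=\sum_{l=1}^{L-1}|\mathcal A_{l-1}|\,2n_l+|\mathcal A_{L-1}|\,n_L,
\qquad
n_2'=|\mathcal A_{L-1}|\,n_{L+1}.
\tag{2}
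$$

Since $|\mathcal A_l|\le 2^{n_1+\dots+n_l}$, adding idle units gives (1). The proof, in Appendix B, looks at the first unit on which a wrong pattern disagrees with the true one. That unit alone incurs a penalty bounded away from zero.

### 5.2 Unbounded Domains

The penalty construction needs a bounded domain. For example, let $f_1=\sigma(x_1)+\sigma(x_2)$ be computed with hidden widths $(2,1)$. When $x_1<0<x_2$, the wrong pattern in which both first-layer units are active contributes $\sigma(\sigma(x_1+x_2)-H|x_1|)$, where $H$ is the penalty. For any fixed $H$ and $x_1$, this is positive once $x_2$ is large.

No other construction achieves the widths (1) in general.

**Theorem 3.** *There is a network with 5 inputs, hidden widths $(5,4,n_3)$, and one output that has no global linear approximation with 2 hidden layers of widths at most (1), for any norm and any $\epsilon>0$.*

Since $f_1$ is affine on any ball where no unit changes state, this refutes (W) both for Definition 2 and for the wording in (E).

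In the example, the same planar singularity appears in many places with different strengths. If the second hidden layer has bounded width, each strength is algebraic over a bounded number of values taken from a list of length $O(n_1')$. A counting argument shows that this list is too short. The details are in Appendix C.

## 6 Discussion

The theorem of [1] asks for both the whole input space and the widths (1). Each can be achieved separately, but they cannot be achieved together.

Two limitations remain. First, the proof of Theorem 1 is designed for brevity, and its size bound is far larger than the explicit bound for the maximum function in [8]. Second, Theorem 2 uses Definition 2. It makes no promise near a boundary where a unit changes state while $f_1$ happens to stay affine. Theorem 1 covers such points, but we do not know whether the widths (1) can cover them on bounded domains.

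## References

[1] A. Kumar, T. Serra, and S. Ramalingam. Equivalent and approximate transformations of deep neural networks. arXiv:1905.11428, 2019.

[2] M. J. Villani and N. Schoots. Any deep ReLU network is shallow. arXiv:2306.11827, 2023.

[3] P. Jin. Shallow ReLU neural networks and finite elements. arXiv:2403.05809, 2024.

[4] R. Arora, A. Basu, P. Mianjy, and A. Mukherjee. Understanding deep neural networks with rectified linear units. *ICLR*, 2018.

[5] C. Hertrich, A. Basu, M. Di Summa, and M. Skutella. Towards lower bounds on the depth of ReLU neural networks. *NeurIPS*, 2021.

[6] E. Bakaev, F. Brunck, C. Hertrich, J. Stade, and A. Yehudayoff. Better neural network expressivity: subdividing the simplex. arXiv:2505.14338, 2025.

[7] F. Brunck, C. Hertrich, K. Rueß, J. Stade, and A. Yehudayoff. Two ReLU layers is all you need. arXiv:2610.28587, 2026.

[8] J. P. Zimmermann. Two hidden layers suffice: the Caterpillar Net. arXiv:2610.26795, 2026.

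[9] Tallavarjula and Rastegar. Two hidden layers suffice for exact ReLU representation. 2026. Cited here through [7].

[10] P. McMullen. The polytope algebra. *Advances in Mathematics* 78, 1989.

[11] A. Mukherjee and A. Basu. Lower bounds over Boolean inputs for deep neural networks with ReLU gates. arXiv:1711.03073, 2017.

[12] M. Pătraşcu. Unifying the landscape of cell-probe lower bounds. *SIAM Journal on Computing* 40, 2011.

[13] A. M. Odlyzko. On subspaces spanned by random selections of ±1 vectors. *Journal of Combinatorial Theory, Series A* 47, 1988.

[14] S. Lang. *Algebra*, revised third edition. Springer, 2002.

## Appendix

The three proofs are independent of one another.

- Appendix A proves Theorem 1, on exact transformation.
- Appendix B proves Theorem 2, on bounded domains.
- Appendix C proves Theorem 3, the counterexample.

## A Proof of Theorem 1

In Lemmas 2 and 3, $\mathcal V$ is any vector space of PWL functions that contains $\mathcal U$.

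**Lemma 1.** *Let $f$ be continuous and affine on each cell of an arrangement. For any two cells $C,D$, some $p\in\mathcal U$ equals $f$ on $C\cup D$.*

*Proof.* Take a segment from the interior of $C$ to the interior of $D$ that crosses the hyperplanes one at a time. Write those it crosses as $\{\ell_k=0\}$, where $\ell_k$ is affine, $\ell_k\le0$ on $C$, and $\ell_k\ge0$ on $D$. By continuity, the affine piece of $f$ changes by a multiple $c_k\ell_k$ at the $k$th crossing. If $f_C$ is the piece on $C$, then $p=f_C+\sum_k c_k\sigma(\ell_k)$ has the required property. ∎

**Lemma 2.** *For each $g\in\mathcal V$ there is an $N$ with the following property. For every $i>N$ there are finitely many $v_k\in\mathcal V$ and $c_k\in\mathbb Z$ such that, for all $x$ and all $\Phi:\mathbb R\to\mathbb R$,*

$$
\sum_{\lambda=0}^{i}(-1)^{i-\lambda}\binom i\lambda\,\Phi\big(\lambda\,\sigma(g(x))\big)=\sum_k c_k\,\Phi\big(v_k(x)\big).
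$$

*Proof.* Choose an arrangement on whose cells $g$ is affine and does not change sign. Let $C$ range over the $a$ cells on which $g\ge0$, and let $D$ range over the other $b$ cells. Put $N=ab$. By Lemma 1, choose $p_{CD}\in\mathcal U$ equal to $\sigma(g)$ on $C\cup D$.

Let $E^t$ be the shift operator $(E^t\Phi)(s)=\Phi(s+t)$, so that $E^tE^{t'}=E^{t+t'}$. With all exponents evaluated at an arbitrary point $x$, we claim that

$$
\big(E^{\sigma(g)}-1\big)^i=(E^g-1)^{i-N}\prod_D\Big[(E^g-1)^a-\prod_C\big(E^g-E^{p_{CD}}\big)\Big].
\tag{3}
$$

If $x$ lies in a cell $C$, then $p_{CD}=\sigma(g)=g$ at $x$ for every $D$. Each inner product vanishes, and both sides equal $(E^g-1)^i$. If $x$ lies in a cell $D$, then $p_{CD}=\sigma(g)=0$ at $x$ for every $C$. The bracket indexed by $D$ vanishes, and both sides are zero.

Expanding the right side of (3) gives $\sum_k c_kE^{v_k}$, where each $v_k$ is a sum of copies of $g$ and the $p_{CD}$. Apply both sides to $\Phi$ and evaluate at $0$. ∎

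**Lemma 3.** *If $g,g'\in\mathcal V$, then $\max(0,g,g')\in\Sigma(\mathcal V)$.*

*Proof.* Let $N\ge1$ satisfy Lemma 2 for both $g$ and $g'$. Write $\equiv$ for equality modulo $\Sigma(\mathcal V)$. For integers $\lambda,\mu\ge0$, put

$$T(\lambda,\mu)=\max(0,\lambda g,\mu g'),\qquad T_{ij}=\Delta_\lambda^i\Delta_\mu^j\,T(0,0),$$

where $\Delta$ denotes a forward difference.

Since $T(0,\mu)=\sigma(\mu g')\equiv0$, we have $T_{0j}\equiv0$. For $i>N$, Lemma 2 with $\Phi(t)=\max(t,\mu g'(x))$ gives

$$\Delta_\lambda^i\,T(0,\mu)=\sum_k c_k\max(v_k,\mu g')\equiv0$$

for every $\mu$, so $T_{ij}\equiv0$. By symmetry, $T_{ij}\equiv0$ also when $j=0$ or $j>N$. Newton's forward difference formula now yields

$$
s\,T(1,1)=T(s,s)=\sum_{i,j=0}^{s}\binom si\binom sj T_{ij}\equiv\sum_{i,j=1}^{N}\binom si\binom sj T_{ij}
\qquad(s=0,1,\dots,2N).
$$

The first and last expressions are polynomials in $s$ of degree at most $2N$, with coefficients in the quotient by $\Sigma(\mathcal V)$. They agree at $2N+1$ points, so their coefficients agree. The last is divisible by $s^2$, and comparing coefficients of $s$ gives $T(1,1)\equiv0$. ∎

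*Proof of Theorem 1.* List all units, including the outputs, layer by layer as functions $h_1,\dots,h_r$ of the input. Put $\mathcal V_k=\mathcal U+\operatorname{span}(h_1,\dots,h_k)$. The pre-activation of $h_k$ lies in $\mathcal V_{k-1}$. Hence every element of $\mathcal V_k$ has the form $\pm(\sigma(g)-g')$ with $g,g'\in\mathcal V_{k-1}$. By Lemma 3, both

$$
\sigma\big(\sigma(g)-g'\big)=\max(0,g,g')-g'
\qquad\text{and}\qquad
\sigma\big(g'-\sigma(g)\big)=\max(0,g,g')-\sigma(g)
$$

lie in $\Sigma(\mathcal V_{k-1})$. Therefore

$$\mathcal V_r\subseteq\Sigma(\mathcal V_r)=\Sigma(\mathcal V_{r-1})=\dots=\Sigma(\mathcal U).$$

Each output is thus computed with 2 hidden layers, and we place these networks side by side. The outputs are nonnegative, so rectifying them changes nothing.

It remains to bound the widths. Say that an element of $\mathcal V_k$ has *size* at most $w$ if its part in $\mathcal U$ is written with at most $w$ units. If $g$ has size at most $w$, the arrangement in Lemma 2 needs at most $2^{w+r+1}$ hyperplanes: one for each unit used in $\sigma(g)$ and each choice of states of the earlier units. This bounds the number of cells, $N$, and the sizes of the $p_{CD}$. Lemma 3 uses only differences of order at most $2N$ in each variable. So each of the $r$ steps replaces a term $\sigma(v)$ by terms whose number and sizes are bounded in terms of $r$ and the size of $v$. The final widths are therefore bounded in terms of $r=n_1+\dots+n_{L+1}$. ∎

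## B Proof of Theorem 2

*Proof.* For $S\in\mathcal A_{L-1}$, replace $\sigma$ in layers $1,\dots,L-1$ by the identity at the units active in $S$, and by zero at the others. For $l\le L$, the pre-activation of unit $i$ in layer $l$ becomes an affine function $g^l_{i,S}$. It depends only on the first $l-1$ layers of $S$. Define

$$
F_{j,S}=\sum_{i=1}^{n_L}W^{L+1}_{ji}\,\sigma(g^L_{i,S})+b_j^{L+1},
\qquad
P_S=\sum_{l<L}\Big(\sum_{i\text{ active in }S}\sigma(-g^l_{i,S})+\sum_{i\text{ inactive in }S}\sigma(g^l_{i,S})\Big).
$$

Choose $\delta>0$ such that $\delta\le\epsilon\|\nabla g\|_*$ for each of the finitely many nonconstant functions $g=g^l_{i,S}$, where $\|\cdot\|_*$ is the dual norm. Since $X$ is bounded, there is an $H\ge0$ with $F_{j,S}\le H\delta$ on $X$ for all $j$ and $S$. Let output $j$ of DNN₂ be

$$\sum_{S\in\mathcal A_{L-1}}\sigma\big(F_{j,S}-HP_S\big).$$

When patterns with a common prefix share their first-layer units, the widths are (2).

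Let $x\in X$ be a point whose $\epsilon$-ball has the constant pattern $R\in\mathcal A_{L-1}$. Then $P_R(x)=0$, and the term for $R$ is output $j$ of DNN₁.

For $S\ne R$, take a unit on which they differ, in the earliest possible layer. It has the same affine function $g$ under both patterns. This function is nonconstant, because both patterns occur at some input. It does not change sign on the ball, so $|g(x)|\ge\delta$. Since $S$ assigns the wrong state to this unit, $P_S(x)\ge\delta$, and the term for $S$ vanishes. ∎

## C Proof of Theorem 3

We first reduce approximation to equivalence.

**Lemma 4.** *If DNN₁ has no biases and DNN₂ is a global linear approximation of it, then deleting the biases of DNN₂ gives a network equivalent to DNN₁.*

*Proof.* The inputs near which all units of DNN₁ have constant state form a dense set. For such an input $x$, homogeneity makes the states constant on the $\epsilon$-ball around $\lambda x$ for all large $\lambda$. Hence $f_1(x)=f_2(\lambda x)/\lambda$. The right side is the output at $x$ of DNN₂ with all its biases divided by $\lambda$. Let $\lambda\to\infty$, and extend to all inputs by continuity. ∎

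For $x\in\mathbb R^2$, let

$$\varphi(x)=\sigma\big(\sigma(x_1)-\sigma(x_2)\big),$$

and let $\mathcal U_0$ be the span of the functions $\sigma(a\cdot x)$ with $a\in\mathbb R^2$. For a set $\Gamma\subset\mathbb R^2$, write $\mathbb Q(\Gamma)$ for the field generated by the coordinates of its elements.

**Lemma 5.** *Let $w_1,\dots,w_M\in\mathcal U_0$, and let $\Gamma$ be the set of gradients of their linear pieces. Suppose that*

$$
t\,\varphi(x)=u(x)+\sum_{j=1}^M s_j\,\sigma\big(w_j(x)+z_j\cdot x\big)\qquad\text{for all }x\in\mathbb R^2,
\tag{4}
$$

*where $t\in\mathbb R$, $u\in\mathcal U_0$, $z_j\in\mathbb R^2$, and $s_j\in\{-1,0,1\}$. Then $t$ is algebraic over $\mathbb Q(\Gamma_0)$ for some $\Gamma_0\subseteq\Gamma$ with at most $q=4M\binom{2M+3}{2}$ elements.*

*Proof.* **Step 1: a polynomial system.** Draw finitely many lines through the origin so that, on each open sector, $\varphi$, $u$, and all $w_j$ are linear, and each $w_j+z_j\cdot x$ is either positive throughout or nonpositive throughout. The *jump* of a function at a ray is the change in its gradient when the ray is crossed counterclockwise. By continuity, it is normal to the ray.

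The two jumps of $\sigma(a\cdot x)$ on any line cancel, so the same holds for $u$. Consequently, on each line, the jumps of $-t\varphi$ and of the terms $s_j\sigma(w_j+z_j\cdot x)$ at its two rays satisfy the following condition:

$$\text{their sum is zero, and any two of them have determinant zero.}\tag{5}$$

The jumps of $-t\varphi$ are $(-t,0)$, $(0,t)$, $(t,-t)$, and otherwise zero. Each jump of $\sigma(w_j+z_j\cdot x)$ has one of the following forms, with $\gamma,\gamma'\in\Gamma$:

- $z_j+\gamma$, on entering the set where the function is positive;
- $-(z_j+\gamma)$, on leaving that set;
- $\gamma-\gamma'$ or $0$, at every other ray.

For each $j$, there are as many entering jumps as leaving jumps.

Keep these expressions and regard $t,z_1,\dots,z_M$ as unknowns. Then (5) is a system of polynomial equations of degree at most 2 in $2M+1$ scalar unknowns. Each equation involves at most $4M$ elements of $\Gamma$.

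**Step 2: in every complex solution, $t$ is algebraic over $\mathbb Q(\Gamma)$.** Suppose otherwise. Extend $t$ to a transcendence basis of $\mathbb Q(\Gamma)(t,z_1,\dots,z_M)$ over $\mathbb Q(\Gamma)$. On rational functions in this basis, define $|P/Q|=2^{\deg_tP-\deg_tQ}$. A non-archimedean absolute value extends to every finite field extension [14, Chapter XII]. We thus obtain one on the whole field that is trivial on $\mathbb Q(\Gamma)$ and has $|t|>1$.

Call a vector $v$ *small* if $|v_1|,|v_2|\le1$, and *horizontal* if $|v_1|>\max(1,|v_2|)$. By the ultrametric inequality, adding a small vector preserves each property. Every scalar multiple of a horizontal vector is horizontal or small.

By (5), if a line carries a horizontal jump, all of its jumps are horizontal or small, and the horizontal ones have a small sum. Hence the sum of all horizontal jumps over all lines is small.

Now compute this sum one function at a time. If $s_j=0$ or $z_j$ is not horizontal, term $j$ has no horizontal jump. Otherwise its horizontal jumps are exactly the entering and leaving ones. In their sum $z_j$ cancels, leaving a small vector. Finally, the only horizontal jump of $-t\varphi$ is $(-t,0)$. The total is therefore horizontal, which is a contradiction.

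**Step 3: few elements of $\Gamma$ suffice.** Return to the original real solution. Polynomials of degree at most 2 in $2M+1$ variables form a space of dimension $\binom{2M+3}{2}$. Choose at most this many equations of the system that span all the others. Let $\Gamma_0$ consist of the at most $q$ elements of $\Gamma$ that they involve.

Suppose that $t$ is transcendental over $\mathbb Q(\Gamma_0)$. Since $\mathbb Q(\Gamma)$ is countable, there is an embedding of $\mathbb Q(\Gamma_0)(t,z_1,\dots,z_M)$ into $\mathbb C$ that fixes $\mathbb Q(\Gamma_0)$ and sends $t$ to a number transcendental over $\mathbb Q(\Gamma)$. The image of our solution satisfies the chosen equations, and hence the whole system. This contradicts Step 2. ∎

*Proof of Theorem 3.* **The butterfly graph.** Let $d$ be large and $n=2^d$. The graph has levels $0,\dots,d$, each a copy of $\{0,1\}^d$. Vertices in levels $i-1$ and $i$ are adjacent if they agree outside coordinate $i$. There are $2dn$ edges, and we give them algebraically independent real weights.

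There is a unique path of length $d$ from $\alpha$ in level $0$ to $\beta$ in level $d$. Let $t(\alpha,\beta)$ be its total weight.

The edges between consecutive levels form $n/2$ disjoint copies of $K_{2,2}$. A *routing* is an edge set obtained by choosing a perfect matching in each of the $dn/2$ copies. There are $2^{dn/2}$ routings, and each is a disjoint union of $n$ of the paths above.

**The network.** The $i$th edge of the path from $\alpha$ to $\beta$ is specified by $\alpha_i,\dots,\alpha_d$ and $\beta_1,\dots,\beta_i$. Identify $\alpha$ with the integer $\sum_i\alpha_i2^{i-1}$ and $\beta$ with $\sum_i\beta_i2^{d-i}$. The pairs $(\alpha,\beta)$ whose path uses a given edge then form a product of two integer intervals. Its indicator is a signed sum of four indicators of quadrants $\{\alpha\le a,\ \beta\le b\}$ with $a,b\in\mathbb Z$.

At the point $y(\alpha,\beta)=(3^\alpha,3^\beta,1)$, the linear form

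$$\tfrac52\,y_3-3^{-a}y_1-3^{-b}y_2$$

is positive if $(\alpha,\beta)$ lies in that quadrant, and negative otherwise. So there are $K=8dn$ linear forms $\ell_k$ on $\mathbb R^3$ and real numbers $c_k$ such that, for every $(\alpha,\beta)$ and all $y$ near $y(\alpha,\beta)$, no $\ell_k(y)$ is zero and

$$\sum_{k:\ \ell_k(y)>0}c_k=t(\alpha,\beta).\tag{6}$$

Let DNN₁ have inputs $(x,y)\in\mathbb R^2\times\mathbb R^3$ and no biases. Its first layer rectifies the five inputs. Its second layer computes $\varphi(x)$ and passes on the three values $\sigma(y_i)$. With $n_3=K+1$ units in the third layer, it computes, for positive $y$,

$$f_1(x,y)=\sigma\Big(B\,y_3+\sum_{k=1}^K c_k\,\sigma\big(\varphi(x)+\ell_k(y)\big)\Big).$$

Choose $B$ so large that $f_1(0,y(\alpha,\beta))>0$ for all $\alpha,\beta$. For this architecture, (1) gives $n_1'=266+512(K+1)$ and $n_2'=M:=512$.

**The shallow network.** Suppose that a global linear approximation with at most these widths exists, and pad it with idle units. By Lemma 4, we may assume that it has no biases and is equivalent to DNN₁. After rescaling its second-layer units, all output weights lie in $\{-1,0,1\}$.

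Let $u_1,\dots,u_M$ be the second-layer pre-activations. Let $w_j\in\mathcal U_0$ be the part of $u_j$ contributed by the first-layer units that do not depend on $y$. The set $\Gamma$ of gradients of the $w_j$ satisfies

$$|\Gamma|\le 2Mn_1'\le\kappa\,dn$$

for an absolute constant $\kappa$.

Fix $(\alpha,\beta)$. Choose $y$ near $y(\alpha,\beta)$ so that every first-layer unit that depends on $y$ has a nonzero pre-activation at $(0,y)$. For all $x$ near $0$, there are then fixed vectors $z_j\in\mathbb R^2$ with

$$u_j(x,y)=u_j(0,y)+w_j(x)+z_j\cdot x.$$

Thus $\sigma(u_j(x,y))-\sigma(u_j(0,y))$ equals $w_j+z_j\cdot x$, or $0$, or $\sigma(w_j+z_j\cdot x)$, according as $u_j(0,y)$ is positive, negative, or zero.

Both networks have positive output near $(0,y)$, so their output rectifiers act as the identity there. By (6),

$$f_1(x,y)-f_1(0,y)=t(\alpha,\beta)\,\varphi(x).$$

We obtain an identity of the form (4) with $t=t(\alpha,\beta)$ near $x=0$, and hence everywhere by homogeneity. By Lemma 5, each $t(\alpha,\beta)$ is algebraic over the field generated by at most $q$ elements of $\Gamma$. Here $q$ is an absolute constant.

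**Counting.** The total weight of a routing is a sum of $n$ path weights. It is therefore algebraic over $\mathbb Q(\Gamma')$ for some $\Gamma'\subseteq\Gamma$ with $|\Gamma'|\le qn$. When $\kappa d\ge q$, there are at most $(3\kappa d/q)^{qn}$ such subsets.

Fix one of them. The field $\mathbb Q(\Gamma')$ has transcendence degree at most $2qn$. Routings with linearly independent incidence vectors have algebraically independent total weights. So the incidence vectors of the routings assigned to $\Gamma'$ span a space of dimension at most $2qn$. In such a space, some set of at most $2qn$ coordinates determines all the others. It therefore contains at most $2^{2qn}$ vectors with entries in $\{0,1\}$.

Counting all routings gives

$$2^{dn/2}\le(12\kappa d/q)^{qn},\qquad\text{that is,}\qquad 2^{d/2}\le(12\kappa d/q)^{q}.$$

Since $\kappa$ and $q$ do not depend on $d$, this is false for large $d$. ∎
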